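# Offline Reinforcement Learning for Linear MDPs without Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline Reinforcement Learning (RL) normally learns the effects of actions from recorded transitions. We show that, in linear MDPs, it can be done without observing a single one. The learner receives $k$ independent *snapshots* (state, action, reward) from each of $m$ unknown behavior policies. We give a polynomial-time primal-dual method that competes with every policy whose mean feature vector lies in the linear span of those of the behavior policies, including policies better than all of them. Let $d$ be the feature dimension and $C$ the associated coverage ratio. For a fixed horizon, $m\ge d$ and $k\ge2$, the error is $\widetilde O(\sqrt{C/k}\,(d/m)^{1/4})$, and we prove a matching lower bound. The sample complexity is therefore $\widetilde\Theta(Cd/\varepsilon^2)$ with $d$ behavior policies, and $\widetilde\Theta(C^2d/\varepsilon^4)$ with two snapshots per policy. With one snapshot per policy, learning is impossible. The same algorithm handles discounted and average-reward MDPs.

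## 1 Introduction

We consider offline RL in linear MDPs [11], where a policy must be chosen from previously collected data, and rewards and transition probabilities are linear in $d$ known features. In the usual model, each data point consists of a state-action pair drawn from the occupancy measure of a behavior policy, its reward, and the next state.

What can be learned depends on which policies the data cover. Gabbianelli, Neu, Okolo and Papini [8] measure this by the ratio $\lambda^{*\top}\Lambda^{-1}\lambda^*$, where $\lambda^*$ is the comparator's mean feature vector and $\Lambda$ is the second moment of the features in the data (see also [17]). The two sides enter this ratio differently. The comparator's features are averaged before they are squared, whereas those of the behavior policy are squared first.

One may ask what kind of learning corresponds to averaging first on both sides. It turns out to be learning without next states. Such data are common. A census of several hospitals, each following its own treatment policy, records the condition and treatment of each patient, but not what happened the next day. Existing offline RL methods for linear MDPs cannot use these data. Imitation learning can, but it only aims to match the observed policy (Table 1). This leads to our question:

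*Can one learn a policy that improves on all the behavior policies without observing any transition, and how many samples does it take?*

| Algorithm | Needs transitions | Competes with | Average reward | Samples, fixed horizon |
|---|---|---|---|---|
| Gabbianelli et al. [8] | yes | covered policies | yes | $O(\varepsilon^{-4})$ |
| Hong and Tewari [10], Neu and Okolo [14] | yes | covered policies | no | $\widetilde O(\varepsilon^{-2})$ |
| Moulin et al. [13] | no | the behavior policy | no | $\widetilde O(d\,\varepsilon^{-2})$ |
| **This work** | no | policies covered as in Definition 3.1 | yes | $\widetilde O(C(d+\sqrt{dm})\,\varepsilon^{-2})$ |

*Table 1. The first two rows show only the dependence on $\varepsilon$. Our coverage condition is stronger than the one based on $\Lambda$, as it must be (Proposition 3.5).*

We show that one can, and we determine the optimal dependence on every parameter except the horizon, up to logarithms. The starting point is the linear-programming formulation used in [8]. Each behavior policy satisfies the flow constraint, so its state distribution reveals the transition operator applied to its mean feature vector. If the primal variable is written as a signed combination of these vectors, the transition operator drops out of the Lagrangian. The statistical difficulty is that none of these vectors can be estimated accurately when $k$ is small. We address it by keeping two copies of the primal variable, each trained on one half of the data and tested on the other.

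**Notation.** Functions on finite sets are identified with vectors. For $a,b\in\mathbb R^m$ we write $\langle a,b\rangle_m=\frac1m\sum_ja_jb_j$ and $\|a\|_m^2=\langle a,a\rangle_m$. The vector $e_i$ is the $i$-th standard basis vector, and $A^+$ is the pseudoinverse of $A$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide logarithmic factors.

## 2 Preliminaries

The MDP has finite state and action spaces $\mathcal X$ and $\mathcal A$ with $|\mathcal A|\ge2$, rewards $r(x,a)\in[0,1]$, transition matrix $P$, discount factor $\gamma\in(0,1)$ and initial distribution $\nu_0$. An *occupancy measure* is a distribution $\mu$ on $\mathcal X\times\mathcal A$ whose state marginal $\nu$ satisfies the flow constraint
$$\nu=(1-\gamma)\nu_0+\gamma P^\top\mu. \tag{1}$$
The normalized discounted visitation distribution $\mu^\pi$ of any policy $\pi$ is an occupancy measure, and the return of $\pi$ is $\rho^\pi=\langle\mu^\pi,r\rangle$. The value functions of a stationary policy satisfy $q^\pi=r+\gamma Pv^\pi$ and $\rho^\pi=(1-\gamma)\langle\nu_0,v^\pi\rangle$.

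**Definition 2.1 (Linear MDP).** Given a known feature map $\varphi:\mathcal X\times\mathcal A\to\mathbb R^d$, let $\Phi$ be the matrix with rows $\varphi(x,a)^\top$. The MDP is linear if $r=\Phi\omega$ and $P=\Phi\Psi$ for some $\omega\in\mathbb R^d$ and $\Psi\in\mathbb R^{d\times|\mathcal X|}$.

We write $\lambda^\pi=\Phi^\top\mu^\pi$ and $\varphi(x,\pi)=\sum_a\pi(a|x)\varphi(x,a)$. The softmax policy with parameter $u$ is $\pi_u(a|x)\propto\exp\langle\varphi(x,a),u\rangle$. Parameters are measured in the seminorm
$$\|\theta\|_\Delta=\max_{x,a,a'}\langle\varphi(x,a)-\varphi(x,a'),\theta\rangle .$$

**Assumption 2.2.** The learner knows $D\ge1$ and a compact set $\Theta\subseteq\{\theta:\|\theta\|_\Delta\le D\}$ such that every stationary policy $\pi$ has a parameter $\theta^\pi\in\Theta$ with
$$q^\pi(x,a)-v^\pi(x)=\langle\varphi(x,a)-\varphi(x,\pi),\theta^\pi\rangle\quad\text{for all }x,a.$$

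This holds in every linear MDP with $D=1/(1-\gamma)$. Indeed, $q^\pi=\Phi(\omega+\gamma\Psi v^\pi)$. We may project this parameter onto the span of the differences $\varphi(x,a)-\varphi(x,a')$, where $\|\cdot\|_\Delta$ is a norm, and take for $\Theta$ the ball of radius $D$ in that space. Any smaller bound $D\ge1$ on the gaps $q^\pi(x,a)-q^\pi(x,a')$ works too. Under the bounds $\|\varphi\|_2\le D_\varphi$ and $\|\theta^\pi\|_2\le D_\theta$ of [8], one can instead use the Euclidean ball of radius $D_\theta$, with $D=\max\{1,2D_\varphi D_\theta\}$.

## 3 Algorithm and Main Results

There are $m$ unknown behavior policies, not necessarily stationary, with occupancy measures $\mu_1,\dots,\mu_m$ and mean features $\lambda_j=\Phi^\top\mu_j$. For each $j$, the learner receives a group of $k$ snapshots $(X,A,r(X,A))$ with $(X,A)\sim\mu_j$. All $n=mk$ snapshots are independent, and their group labels are known. The learner outputs a stationary policy, possibly chosen at random.

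After its high-dimensional variables are eliminated, the Lagrangian of [8] is
$$(1-\gamma)\langle\nu_0,v\rangle+\langle\lambda,\omega+\gamma\Psi v-\theta\rangle,\qquad v(x)=\langle\varphi(x,\pi),\theta\rangle .$$
That work substitutes $\lambda=\Lambda^c\beta$ and estimates the term containing $\Psi$ from transitions. We substitute $\lambda=\frac1m\sum_j\beta_j\lambda_j$, with weights of either sign that average to one. Applying (1) to each $\mu_j$, and introducing a multiplier $\rho$ for the normalization of $\beta$, gives
$$\rho+\langle\beta,\bar f_{\pi,\theta,\rho}\rangle_m .$$
Here $\bar f=(\langle\mu_j,f\rangle)_{j\le m}$ is the vector of group means of a function $f$, and the *residual* is
$$f_{\pi,\theta,\rho}(x,a)=r(x,a)-\rho+\langle\varphi(x,\pi)-\varphi(x,a),\theta\rangle. \tag{2}$$
A residual can be evaluated on a snapshot. The quantities $\Psi$, $\gamma$ and $\nu_0$ no longer appear.

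Assume $k\ge2$. From each group take two disjoint folds of $h=\lfloor k/2\rfloor$ snapshots. For $i\in\{1,2\}$, let $\hat f^i\in\mathbb R^m$ be the vector of averages of $f$ over fold $i$ of each group.

> **Algorithm 1: Primal-Dual RL from Snapshots**
>
> **Input:** the data, the set $\Theta$, and parameters $T,\alpha,\eta$. Set $\beta_1^1=\beta_1^2=0\in\mathbb R^m$.
>
> **For** $t=1,\dots,T$:
>
> 1. *Policy update.* Let $\pi_t$ be the softmax policy with parameter $\alpha\sum_{s<t}\theta_s$.
> 2. *Value update.* Let $(\theta_t,\rho_t)$ minimize $\rho$ over the pairs $(\theta,\rho)\in\Theta\times[0,1]$ for which $f=f_{\pi_t,\theta,\rho}$ satisfies
> $$\langle\beta_t^1,\hat f^2\rangle_m+\langle\beta_t^2,\hat f^1\rangle_m\le\eta\big(\|\beta_t^1\|_m+\|\beta_t^2\|_m\big)+2\eta^2. \tag{3}$$
> If there is no such pair, choose any element of $\Theta\times[0,1]$.
> 3. *Gradient ascent.* With $f_t=f_{\pi_t,\theta_t,\rho_t}$, set $\beta_{t+1}^i=\beta_t^i+\hat f_t^i/T$ for $i=1,2$.
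>
> **Return** $\pi_{\rm out}=\pi_J$, with $J$ uniform on $\{1,\dots,T\}$.

The left side of (3) is affine in $(\theta,\rho)$. Step 2 therefore amounts to one linear minimization over $\Theta$, followed by a scalar inequality for $\rho$. The minimization has a closed form when $\Theta$ is a Euclidean ball. The rest of an iteration takes $O(n|\mathcal A|d)$ operations.

### 3.1 Main results

We first define the coverage ratio in which features are averaged on both sides.

**Definition 3.1.** Let $\Gamma=\frac1m\sum_j\lambda_j\lambda_j^\top$. The *snapshot coverage ratio* of a policy $\pi$ is
$$C_\Gamma(\pi)=\min\Big\{\|\beta\|_m^2:\ \frac1m\sum_j\beta_j\lambda_j=\lambda^\pi\Big\}.$$
It equals $\lambda^{\pi\top}\Gamma^+\lambda^\pi$ if $\lambda^\pi\in\operatorname{span}\{\lambda_1,\dots,\lambda_m\}$, and is infinite otherwise.

Negative weights are what allow improvement over the behavior policies. For example, suppose that the only decision is a choice between two actions at the first step, and that two behavior policies take the first action with probabilities $1/3$ and $2/3$. Both deterministic policies then have $C_\Gamma\le10$, with weights $(-2,4)$ and $(4,-2)$.

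**Theorem 3.2.** *Consider a linear MDP satisfying Assumption 2.2. Let $k\ge2$ and $\delta\in(0,1)$, and run Algorithm 1 with*
$$T=\lceil n^2\log|\mathcal A|\rceil,\quad\alpha=\frac1{nD},\quad\eta=10D\sqrt{\frac Ln},\quad\text{where }L=6d\log(3T)+\log\frac{40}\delta .$$
*With probability at least $1-\delta$, simultaneously for all comparator policies $\pi^*$,*
$$\rho^{\pi^*}-\mathbb E_J[\rho^{\pi_{\rm out}}]\le100\sqrt{C_\Gamma(\pi^*)\,\frac{D^2L+D^{3/2}\sqrt{mL}}n}. \tag{4}$$

The algorithm needs no bound on the coverage ratio. The number of behavior policies enters the sample complexity through $\sqrt{dm}$ rather than $m$, so the bound tends to zero as $m$ grows even when $k=2$. This dependence cannot be improved.

**Theorem 3.3.** *Let $\gamma\in[1/2,1)$, $D=1/(1-\gamma)$, $m\ge d\ge3$, $k\ge1$ and $C\ge36$. There is a feature map of dimension at most $d$, on at most $d$ states and $2d$ actions, with the following property. For every learner, there are a linear MDP and $m$ stationary behavior policies such that an optimal policy $\pi^*$ has $C_\Gamma(\pi^*)\le C$ and*
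$$\mathbb E\big[\rho^{\pi^*}-\rho^{\pi_{\rm out}}\big]\ge\frac1{500}\min\Big\{1,\ \sqrt{CD}\,\Big(\frac d{mk(k-1)}\Big)^{1/4}\Big\}.$$
*For $k=1$ the minimum is read as $1$. The bound holds even if the learner knows $r$, $\gamma$ and $\nu_0$.*

Combining the two theorems, with $\delta=1/n$, gives the minimax rate.

**Corollary 3.4.** *Fix $\gamma\in[1/2,1)$, and let $m\ge d\ge3$, $|\mathcal A|\ge2d$ and $C\ge36$. Over instances in which an optimal policy has $C_\Gamma\le C$, the minimax expected suboptimality is $\Theta(1)$ for $k=1$, and*
$$\widetilde\Theta\Big(\min\big\{1,\sqrt{C/k}\,(d/m)^{1/4}\big\}\Big)\quad\text{for }k\ge2 .$$
*In particular, a small accuracy $\varepsilon$ requires $n=\widetilde\Theta(Cd/\varepsilon^2)$ snapshots when $m=d$, and $n=\widetilde\Theta(C^2d/\varepsilon^4)$ when $k=2$.*

Finally, we show that the coverage condition is the right one for snapshots, and that $d$ generic behavior policies satisfy it. Call a linear MDP *compatible* if it has the same $\varphi,r,\gamma,\nu_0$ as the true one and admits $\mu_1,\dots,\mu_m$ as occupancy measures. Snapshots cannot distinguish between compatible MDPs.

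**Proposition 3.5.** *Let $\pi$ be a stationary policy.*

1. *If $C_\Gamma(\pi)<\infty$, then $\pi$ has the same return in all compatible MDPs.*
2. *If $C_\Gamma(\pi)=\infty$, all entries of $P$ are positive and $v^\pi$ is not constant, then $\pi$ has a different return in some compatible MDP.*
3. *For Lebesgue-almost every $(u_1,\dots,u_d)$, the behavior policies $\pi_{u_1},\dots,\pi_{u_d}$ give every policy a finite ratio $C_\Gamma$.*

Theorem 3.3 is proved in Appendix B, and Proposition 3.5 in Appendix D.

## 4 Analysis

This section derives Theorem 3.2 from four lemmas, which are proved in Appendix A. The first contains everything we use about the MDP.

**Lemma 4.1.**

1. *For every stationary policy $\pi$, the residual $f=f_{\pi,\theta^\pi,\rho^\pi}$ has $\bar f=0$.*
2. *If $\lambda^{\pi^*}=\frac1m\sum_j\beta_j\lambda_j$, then $\frac1m\sum_j\beta_j=1$, and $\langle\mu^{\pi^*},f\rangle=\langle\beta,\bar f\rangle_m$ for every residual $f$. In particular, $C_\Gamma(\pi^*)\ge1$.*

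The central objects are the partial sums
$$F_t=\frac1T\sum_{s\le t}f_s,\qquad 0\le t\le T,$$
which satisfy $\beta_{t+1}^i=\hat F_t^i$. Although $F_t$ is a sum of many nonlinear functions, it is close to a function with only $d+2$ parameters. Define
$$G_\theta(x,a)=\max_{a'}\langle\varphi(x,a')-\varphi(x,a),\theta\rangle\ge0 .$$

**Lemma 4.2.** *Let $(\theta_s,\rho_s)$ be any sequence in $\Theta\times[0,1]$, and define $\pi_s$, $f_s$ and $F_t$ as above. With $\bar\theta_t=\frac1T\sum_{s\le t}\theta_s$, we have pointwise*
$$0\le\frac tT\,r-\frac1T\sum_{s\le t}\rho_s+G_{\bar\theta_t}-F_t\le\frac{2D}n .$$

This lemma has two statistical consequences. The $m$-dimensional iterates $\beta_t^i$ are fold averages of functions from a class of metric entropy $\widetilde O(d)$. Moreover, $F_t$ is essentially bounded below by $-1$, which will make its variance of order $D$ instead of $D^2$.

Let $\mathcal F_1$ be the set of residuals $f_{\pi_u,\theta,\rho}$ with $\|u\|_\Delta\le T/n$, $\theta\in\Theta$ and $\rho\in[0,1]$. This range of $u$ includes the parameters of all the policies $\pi_t$. Let $\mathcal F_2$ be the set of functions $F_t$ generated by arbitrary sequences as in Lemma 4.2. The class $\mathcal F=\mathcal F_1\cup\mathcal F_2$ does not depend on the data, and its members satisfy $\|f\|_\infty\le2D$. Write $V(f)=\frac1m\sum_j\operatorname{Var}_{\mu_j}(f)$.

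**Lemma 4.3.** *With probability at least $1-\delta$, for all $f,g\in\mathcal F$, $i\in\{1,2\}$ and $b\in\{\bar g,\hat g^{3-i}\}$,*
$$|\langle b,\hat f^i-\bar f\rangle_m|\le\eta\|b\|_m+\eta^2, \tag{5}$$
$$\|\hat f^i-\bar f\|_m\le\sqrt{V(f)/h}+2\eta. \tag{6}$$

The right side of (6) need not be small when $k$ is small, so we cannot control $\bar F_T$ through $\|\hat F_T^i\|_m$. We use the cross product $\langle\hat F_t^1,\hat F_t^2\rangle_m$ as a potential instead. Constraint (3) is chosen to limit its growth.

**Lemma 4.4.** *Let $\zeta=(\eta^2+\eta\sqrt{D/h})^{1/2}$. On the event of Lemma 4.3, $\rho_t\le\rho^{\pi_t}$ for all $t$. If in addition $\zeta\le1$, then $\|\bar F_T\|_m\le9\zeta$.*

**Proof of Theorem 3.2.** Work on the event of Lemma 4.3. Fix $\pi^*$ with $C=C_\Gamma(\pi^*)<\infty$, and let $\beta^*$ attain the minimum in Definition 3.1. We claim that the left side of (4) is at most $10\sqrt C\zeta$. This is trivial if $\zeta>1$, because $C\ge1$.

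Suppose that $\zeta\le1$, and let $\bar\rho=\frac1T\sum_t\rho_t$. Lemma 4.2 gives $r-\bar\rho\le F_T+2D/n$. Integrating against $\mu^{\pi^*}$ and applying Lemmas 4.1 and 4.4, we obtain
$$\rho^{\pi^*}-\frac1T\sum_t\rho^{\pi_t}\le\rho^{\pi^*}-\bar\rho\le\langle\beta^*,\bar F_T\rangle_m+\frac{2D}n\le9\sqrt C\zeta+\frac{2D}n .$$
The claim follows from $2D/n\le\eta\le\zeta$. Finally, $h\ge k/3$ implies $\zeta^2\le100(D^2L+D^{3/2}\sqrt{mL})/n$. ∎

## 5 Extension to Average-Reward MDPs

Algorithm 1 never uses $\gamma$ or $\nu_0$, and it applies to average-reward MDPs unchanged. Occupancy measures are now stationary distributions, that is, solutions of (1) with $\gamma=1$. As in [8], suppose that every stationary policy has an average reward $\rho^\pi$ independent of the initial state, and that
$$q^\pi=r-\rho^\pi\mathbf 1+Pv^\pi,\qquad v^\pi(x)=\sum_a\pi(a|x)q^\pi(x,a) \tag{7}$$
has a solution with $\max q^\pi-\min q^\pi\le D$, where $D\ge1$.

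**Theorem 5.1.** *Theorem 3.2 holds in this setting, and so does Theorem 3.3 for every $D\ge2$.*

*Proof.* Since $\mathbf 1=\Phi\Psi\mathbf 1$, equation (7) shows that $q^\pi$ is linear in the features. Hence Assumption 2.2 holds. The proof of Theorem 3.2 depends on the optimality criterion only through Lemma 4.1, which Appendix A.1 proves in both settings.

For the lower bound, take the instances of Theorem 3.3 with $\gamma=1-1/D$, and replace $P$ by
$$P'=\gamma P+(1-\gamma)\mathbf 1\nu_0^\top=\Phi\big(\gamma\Psi+(1-\gamma)\Psi\mathbf 1\nu_0^\top\big).$$
The stationary distribution of each stationary policy under $P'$ is its discounted occupancy measure under $P$. The data, the returns and the coverage ratios are therefore unchanged. The discounted action values lie in $[0,D]$ and solve (7) for $P'$. ∎

## 6 Discussion and Final Remarks

We start by comparing coverage ratios. Let $\Lambda=\frac1m\sum_j\mathbb E_{\mu_j}[\varphi\varphi^\top]$ be the second moment of the pooled data. Then
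$$\Lambda-\Gamma=\frac1m\sum_j\operatorname{Cov}_{\mu_j}(\varphi)\succeq0 ,$$
so $C_\Gamma$ is at least the ratio $C_{\varphi,1/2}$ of Gabbianelli et al. [8]. This identity describes what next states are worth. With transitions, all variation in the features is informative about the dynamics. With snapshots, only the variation between behavior policies is. The later algorithms of Hong and Tewari [10] and Neu and Okolo [14] attain the $\varepsilon^{-2}$ rate, but they too estimate $\Psi$ from observed next states.

The closest work without transitions is that of Moulin, Neu and Viano [13]. They apply the performance-difference identity [12] to state-action samples from one expert, and match the expert using $\widetilde O(d/((1-\gamma)^2\varepsilon^2))$ samples. Part 1 of Lemma 4.1 is the same identity, and Theorem 3.2 recovers their rate when $m=1$. Their result needs no rewards and only requires linear action values. Ours uses linear transitions to extrapolate beyond the observed policies. Steady-state samples have also been used to recover the parameters of Markov chains and diffusions [7, 9, 15]. We do not recover $\Psi$, whose size grows with the state space.

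Several ingredients of the method are borrowed. The combination of a pessimistic critic with exponential weights comes from [16, 17], and the use of an accumulated residual to define a half-space constraint follows Blackwell [5]. In econometric terms, the group label acts as an instrumental variable, and large $m$ is the regime of many weak instruments. Separating the data to remove the resulting bias is the idea behind jackknife instrumental variables [1]. Our potential is the cross-fold risk of Bibaut, Kallus and Lal [4], who also have a span condition for identification. They evaluate a new treatment using short-term outcomes observed under it. Here there are no data from the target policy, which is itself being optimized. The lower bound combines Assouad's method [2] with a standard chi-square calculation for mixtures.

Some questions remain. Our bounds do not match in the horizon: for $m\ge d$, they differ by a factor of at most $\widetilde O(D^{1/2})$ in the error, and at most $\widetilde O(D^{1/4})$ when $m\ge dD$. The running time is cubic in $n$, whereas that of [8] is linear. The lower bound relies on the behavior policies being unknown. Finally, a learner that may choose these policies faces a design problem. A barycentric spanner [3] of the set $\{\lambda^\pi\}$ gives $d$ policies under which $C_\Gamma\le d^2$ for every comparator, but we do not know how to find one from snapshots.

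---

# Supplementary Material

## A Missing Proofs for the Upper Bound

Since $n\ge2$ and $|\mathcal A|\ge2$, we have $T\ge n$ and $L\ge9$ throughout.

### A.1 Proof of Lemma 4.1

Let $\mu$ be an occupancy measure with state marginal $\nu$. In the discounted setting, the Bellman equation and (1) give
$$\langle\mu,q^\pi\rangle=\langle\mu,r\rangle+\gamma\langle P^\top\mu,v^\pi\rangle=\langle\mu,r\rangle+\langle\nu,v^\pi\rangle-\rho^\pi .$$
In the average-reward setting, the two outer expressions are equal by (7) and $P^\top\mu=\nu$. Since $f_{\pi,\theta^\pi,\rho^\pi}(x,a)=r(x,a)-\rho^\pi+v^\pi(x)-q^\pi(x,a)$, part 1 follows by taking $\mu=\mu_j$.

For part 2, every distribution $\mu$ satisfies $\langle\Phi^\top\mu,\Psi\mathbf 1\rangle=1$. Taking the inner product of $\lambda^{\pi^*}=\frac1m\sum_j\beta_j\lambda_j$ with $\Psi\mathbf 1$ gives $\frac1m\sum_j\beta_j=1$, and hence $\|\beta\|_m\ge1$.

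By (1), the state marginal of an occupancy measure with mean feature vector $\lambda$ is $(1-\gamma)\nu_0+\gamma\Psi^\top\lambda$. This is affine in $\lambda$, so the signed measure $\frac1m\sum_j\beta_j\mu_j$ has the same state marginal as $\mu^{\pi^*}$. It also has the same mean features. Every residual is the sum of the linear function $\langle\varphi(x,a),\omega-\theta\rangle$ and a function of $x$ alone, so it has the same integral under both measures. ∎

### A.2 Proof of Lemma 4.2

At $(x,a)$, the expression to be bounded equals
$$\frac1T\Big[\max_{a'}\sum_{s\le t}\langle\varphi(x,a'),\theta_s\rangle-\sum_{s\le t}\langle\varphi(x,\pi_s),\theta_s\rangle\Big].$$
By Lemma C.1, it is nonnegative and at most
$$\frac{\log|\mathcal A|}{\alpha T}+\frac{\alpha D^2}8\le\frac Dn+\frac D{8n}.\qquad∎$$

### A.3 Proof of Lemma 4.3

**A net for $\mathcal F$.** The derivative of $u\mapsto\langle\varphi(x,\pi_u),\theta\rangle$ in direction $w$ is the covariance of $\langle\varphi(x,\cdot),w\rangle$ and $\langle\varphi(x,\cdot),\theta\rangle$ under $\pi_u(\cdot|x)$. Its absolute value is at most $\|w\|_\Delta\|\theta\|_\Delta$. Thus, for $\|\theta\|_\Delta,\|\theta'\|_\Delta\le D$,
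$$\|f_{\pi_u,\theta,\rho}-f_{\pi_{u'},\theta',\rho'}\|_\infty\le|\rho-\rho'|+\|\theta-\theta'\|_\Delta+D\|u-u'\|_\Delta .$$
A ball of radius $R$ in a seminorm on $\mathbb R^d$ has an $s$-net of size at most $(1+2R/s)^d$. Discretize $\rho,\theta,u$ at scales $1/n$, $D/n$ and $1/n$, respectively. This covers $\mathcal F_1$ by at most $n(1+2n)^d(1+2T)^d$ sup-norm balls of radius $3D/n$.

By Lemma 4.2, each member of $\mathcal F_2$ is within $2D/n$ of a function $cr-\rho+G_\theta$ with $c,\rho\in[0,1]$ and $\|\theta\|_\Delta\le D$. Also $\|G_\theta-G_{\theta'}\|_\infty\le\|\theta-\theta'\|_\Delta$. Hence $\mathcal F_2$ is covered by at most $n^2(1+2n)^d$ balls of radius $5D/n$.

Choose one member of $\mathcal F$ from each ball that meets $\mathcal F$. This gives a net $\mathcal N\subseteq\mathcal F$ of radius $\iota=10D/n\le\eta/3$, with $|\mathcal N|\le2(3T)^{3d}$.

**Concentration on the net.** Fix $f,g\in\mathcal N$ and a fold $i$. Both choices of $b$ are independent of that fold. Conditionally on $b$, the quantity $\langle b,\hat f^i-\bar f\rangle_m$ is a sum of $mh$ independent centered terms. Those from group $j$ have range at most $4D|b_j|/(mh)$. Hoeffding's inequality and $mh\ge n/3$ give
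$$\mathbb P\big(|\langle b,\hat f^i-\bar f\rangle_m|>\eta\|b\|_m\big)\le2\exp\Big(-\frac{\eta^2mh}{8D^2}\Big)\le2e^{-L}.$$

Next, $\|\hat f^i-\bar f\|_m$ is a convex, $(mh)^{-1/2}$-Lipschitz function of the $mh$ independent values of $f$ on the fold. These values lie in an interval of length $4D$. By Jensen's inequality, the expectation of this function is at most $\sqrt{V(f)/h}$. Lemma C.2 gives
$$\mathbb P\big(\|\hat f^i-\bar f\|_m>\sqrt{V(f)/h}+\eta\big)\le\exp\Big(-\frac{\eta^2mh}{32D^2}\Big)\le e^{-L}.$$
By a union bound, the total failure probability is at most $10|\mathcal N|^2e^{-L}\le\delta$.

**Extension to $\mathcal F$.** Replacing $f$ and $g$ by their nearest net points changes $\langle b,\hat f^i-\bar f\rangle_m$ by at most $8D\iota$, and changes $\|b\|_m$ by at most $\iota$. Since $8D\iota+\eta\iota\le80D^2/n+\eta^2/3\le\eta^2$, we obtain (5). The same replacement changes $\|\hat f^i-\bar f\|_m$ by at most $2\iota$, and $\sqrt{V(f)}$ by at most $\iota$. Since $3\iota\le\eta$, we obtain (6). ∎

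### A.4 Proof of Lemma 4.4

**Feasibility.** The residual $f=f_{\pi_t,\theta^{\pi_t},\rho^{\pi_t}}$ belongs to $\mathcal F_1$, and $\bar f=0$ by Lemma 4.1. Applying (5) with $g=F_{t-1}$ to both folds shows that $f$ satisfies (3). Thus Step 2 is feasible, $f_t$ satisfies (3), and $\rho_t\le\rho^{\pi_t}$.

**The potential.** Define
$$Q_t=\langle\hat F_t^1,\hat F_t^2\rangle_m,\qquad M=\max_{t\le T}\|\bar F_t\|_m,\qquad B=\max_{t\le T,\ i}\|\hat F_t^i\|_m .$$
By (3),
$$Q_t-Q_{t-1}=\frac{\langle\beta_t^1,\hat f_t^2\rangle_m+\langle\beta_t^2,\hat f_t^1\rangle_m}T+\frac{\langle\hat f_t^1,\hat f_t^2\rangle_m}{T^2}\le\frac{2\eta B+2\eta^2}T+\frac{4D^2}{T^2}.$$
Since $Q_0=0$ and $4D^2/T\le\eta^2$, it follows that $Q_t\le2\eta B+3\eta^2$ for all $t$. In the other direction, (5) gives
$$\begin{aligned}Q_t&=\|\bar F_t\|_m^2+\langle\bar F_t,\hat F_t^1-\bar F_t\rangle_m+\langle\hat F_t^1,\hat F_t^2-\bar F_t\rangle_m\\&\ge\|\bar F_t\|_m^2-\eta M-\eta B-2\eta^2 .\end{aligned}$$
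Combining the two bounds and maximizing over $t$ yields
$$M^2\le\eta M+3\eta B+5\eta^2. \tag{8}$$

**Bounding $B$.** Assume $\zeta\le1$, so that $2D/n\le1$. By Lemma 4.2 and $\|F_t\|_\infty\le2D$, the function $F_t+2$ takes values in $[0,4D]$. Therefore
$$\operatorname{Var}_{\mu_j}(F_t)\le\mathbb E_{\mu_j}[(F_t+2)^2]\le4D\big(\langle\mu_j,F_t\rangle+2\big).$$
Averaging over $j$ gives $V(F_t)\le4D(M+2)\le D(M+3)^2$. By (6),
$$B\le M+(M+3)\sqrt{D/h}+2\eta .$$
Substituting into (8), and using $\eta\le\zeta\le1$,
$$M^2\le4\eta M+3M\eta\sqrt{D/h}+11\eta^2+9\eta\sqrt{D/h}\le7\zeta M+11\zeta^2 .$$
Hence $M\le9\zeta$. ∎

## B Proof of the Lower Bound

### B.1 The instances

Let $\ell=\min\{d-2,\lfloor m/3\rfloor\}$ and $N=\lfloor m/(3\ell)\rfloor$. Then $\ell\ge d/5$, $m/6\le\ell N\le m/3$ and $N\le5m/(3d)$. Set
$$K=\frac{\sqrt C}6\ge1,\qquad\tau=\min\Big\{\frac1K,\ \frac{\sqrt D}{(Nk(k-1))^{1/4}}\Big\},\qquad\kappa=\frac{K\tau}{16}\le\frac1{16},$$
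with $\tau=1/K$ when $k=1$.

The states are $\ell$ start states, on which $\nu_0$ is uniform, and two states $x_+$ and $x_-$. Each state-action pair has a *type* $(p,z)\in[0,1]\times\mathbb R^\ell$, and its feature vector is $(p,1-p,z)\in\mathbb R^{\ell+2}$. The MDPs are indexed by $\xi\in\{0,1\}^\ell$. A pair of type $(p,z)$ earns reward $p$, moves to $x_+$ with probability $p-\langle\xi,z\rangle$, and otherwise moves to $x_-$. These quantities are linear in the features.

All actions have type $(1,0)$ at $x_+$ and type $(0,0)$ at $x_-$, so both states are absorbing. Start state $i$ has the following actions.

| Action | Type | Normalized return |
|---|---|---|
| safe | $(\frac34,\,0)$ | $\frac34$ |
| risky | $(\frac34+\kappa,\ 4\kappa e_i)$ | $\frac34+\kappa-4\gamma\kappa\xi_i$ |
| probe $(i',\pm)$, for each $i'\le\ell$ | $(\frac14,\ \pm\frac14e_{i'})$ | at most $\frac12$ |

All transition probabilities lie in $[0,1]$. The optimal policy $\pi^*$ plays the risky action at $i$ if $\xi_i=0$, and the safe action otherwise. Since $\gamma\ge1/2$, every other action loses at least $\kappa$.

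Each behavior policy uses the same action distribution at all start states, and a fixed action at $x_\pm$. There are three kinds.

- For each $i$, there are $N$ *probing* groups. Such a group $j$ has a sign $\sigma_j\in\{\pm1\}$ and plays probe $(i,\pm)$ with probability $\frac12(1\pm\tau\sigma_j(1-\xi_i))$.
- There are $\ell N$ *control* groups, which play probes $(1,+)$ and $(1,-)$ with equal probability.
- The remaining groups, at least $\ell N$ of them, are *safe* groups and play the safe action.

### B.2 Coverage

Let $(p,z)$ be the expected type of a policy's first state-action pair, and put $p'=p-\langle\xi,z\rangle$. The mean feature vector of the policy is
$$(1-\gamma)(p,1-p,z)+\gamma(p',1-p',0),$$
which is affine in $(p,z)$. It is therefore enough to express the expected type of $\pi^*$ as an affine combination of those of the groups.

The expected types of the probing, control and safe groups are, respectively,
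$$\big(\tfrac14,\ \tfrac14\tau\sigma_j(1-\xi_i)e_i\big),\qquad\big(\tfrac14,0\big),\qquad\big(\tfrac34,0\big).$$
With $s=\frac1\ell\sum_i(1-\xi_i)$, the expected type of $\pi^*$ is
$$\Big(\frac34+\kappa s,\ \frac{4\kappa}\ell\sum_i(1-\xi_i)e_i\Big).$$

Give probing group $j$ the coefficient $c_j=K\sigma_j/(\ell N)$. Let $S$ be the sum of these coefficients, so that $|S|\le K$. Divide a total coefficient $1+2\kappa s$ equally among the safe groups, and a total $-2\kappa s-S$ equally among the control groups. The coefficients sum to one. Since $K\tau/4=4\kappa$, they reproduce the expected type of $\pi^*$.

Each kind contains at least $m/6$ groups. Taking $\beta_j=mc_j$ therefore gives, for every $\xi$ and $\sigma$,
$$C_\Gamma(\pi^*)\le m\sum_jc_j^2\le6\Big[K^2+\big(\tfrac32\big)^2+\big(K+\tfrac12\big)^2\Big]\le33K^2\le C .$$

### B.3 Indistinguishability

Draw all the $\xi_i$ and $\sigma_j$ independently and uniformly. Given $\xi$, the groups are independent. Every group has $\langle\xi,z\rangle=0$, so its state distribution does not depend on $\xi$. Consequently, $\xi_i$ affects only the law of the $N$ groups that probe $i$.

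Consider one such group, and let $\mathsf P$ be the law of a snapshot when $\xi_i=1$. Let $Y$ be the sign of the probe if the snapshot is at a start state, and zero otherwise. Then $\mathbb E_{\mathsf P}Y=0$ and $\mathbb E_{\mathsf P}Y^2=1-\gamma=1/D$.

When $\xi_i=0$, a snapshot has density $1+\sigma_j\tau Y$ with respect to $\mathsf P$. Let $\mathsf Q$ be the law of the group's $k$ snapshots in this case, averaged over $\sigma_j$. With $w=\tau^2/D$ and independent uniform signs $\sigma,\sigma'$,
$$1+\chi^2(\mathsf Q\,\|\,\mathsf P^{\otimes k})=\mathbb E_{\sigma,\sigma'}(1+\sigma\sigma'w)^k=\sum_{a\ge0}\binom k{2a}w^{2a}\le\exp\Big(\frac{k(k-1)w^2}2\Big).$$
The last step uses $\binom k{2a}\le(k(k-1))^a/(2^aa!)$.

Fix the other coordinates of $\xi$. Since $\mathrm{KL}\le\log(1+\chi^2)$, the divergence between the laws of the whole dataset under $\xi_i=0$ and $\xi_i=1$ is at most $Nk(k-1)w^2/2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

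Let $y_i\in[0,1]$ be the probability that $\pi_{\rm out}$ plays the risky action at start state $i$. Its loss from that state is at least $\kappa(1-y_i)$ if $\xi_i=0$, and at least $\kappa y_i$ if $\xi_i=1$. The expected loss is thus at least
$$\frac\kappa2\big(1-\mathbb E[y_i\mid\xi_i=0]+\mathbb E[y_i\mid\xi_i=1]\big)\ge\frac\kappa4 .$$
Averaging over $i$, some choice of $(\xi,\sigma)$ has expected suboptimality at least $\kappa/4=K\tau/64$. Theorem 3.3 follows from $N\le5m/(3d)$ and $64\cdot6\cdot(5/3)^{1/4}<500$. ∎

## C Auxiliary Lemmas

The first lemma is the standard analysis of exponential weights. We need both of its inequalities.

**Lemma C.1.** *Let $g_1,\dots,g_t:\mathcal A\to\mathbb R$ satisfy $\max g_s-\min g_s\le D$, and let $p_s(a)\propto\exp(\alpha\sum_{s'<s}g_{s'}(a))$. Then*
$$0\le\max_a\sum_{s\le t}g_s(a)-\sum_{s\le t}\langle p_s,g_s\rangle\le\frac{\log|\mathcal A|}\alpha+\frac{\alpha tD^2}8 .$$

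*Proof.* Let
$$W_s=\frac1\alpha\log\Big(\frac1{|\mathcal A|}\sum_a\exp\Big(\alpha\sum_{s'\le s}g_{s'}(a)\Big)\Big).$$
Then $W_0=0$ and $W_s-W_{s-1}=\alpha^{-1}\log\mathbb E_{p_s}e^{\alpha g_s}$. By Jensen's inequality and Hoeffding's lemma, this increment lies between $\langle p_s,g_s\rangle$ and $\langle p_s,g_s\rangle+\alpha D^2/8$. Sum over $s$, and use $0\le\max_a\sum_{s\le t}g_s(a)-W_t\le\alpha^{-1}\log|\mathcal A|$. ∎

**Lemma C.2 ([6, Theorem 6.10]).** *Let $Z$ have independent coordinates in $[0,1]$, and let $\phi$ be convex and $1$-Lipschitz in the Euclidean norm. Then, for every $s>0$,*
$$\mathbb P\big(\phi(Z)>\mathbb E\phi(Z)+s\big)\le e^{-s^2/2}.$$

## D Properties of the Coverage Ratio

We prove the three parts of Proposition 3.5 in order.

**Part 1.** Let $\Phi\Psi'$ be the transition matrix of a compatible MDP. Subtracting the flow constraints for $\mu_j$ in the two MDPs gives $(\Psi'-\Psi)^\top\lambda_j=0$ for every $j$. Since $\lambda^\pi$ lies in the span of the $\lambda_j$, also $(\Psi'-\Psi)^\top\lambda^\pi=0$. Thus $\mu^\pi$ satisfies (1) in the second MDP. For $\gamma<1$, equation (1) has a unique solution of the form $\nu(x)\pi(a|x)$. Hence $\pi$ has the same occupancy measure, and the same return, in both MDPs.

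**Part 2.** Choose $y$ orthogonal to all the $\lambda_j$ with $\langle y,\lambda^\pi\rangle\ne0$. Choose states $x,x'$ with $v^\pi(x)\ne v^\pi(x')$, and let
$$\Psi_s=\Psi+s\,y(e_x-e_{x'})^\top .$$
For small $|s|$, the matrix $P_s=\Phi\Psi_s$ has positive entries and unit row sums. The resulting MDP is compatible, because $\Psi_s^\top\lambda_j=\Psi^\top\lambda_j$.

Let $\mu_s^\pi$ be the occupancy measure of $\pi$ in this MDP. Using $r=q^\pi-\gamma Pv^\pi$ and the flow constraint for $\mu_s^\pi$,
$$\langle\mu_s^\pi,r\rangle-\rho^\pi=\gamma\langle\mu_s^\pi,(P_s-P)v^\pi\rangle=\gamma s\,\langle\Phi^\top\mu_s^\pi,y\rangle\big(v^\pi(x)-v^\pi(x')\big).$$
Since $\mu_s^\pi\to\mu^\pi$ as $s\to0$, this is nonzero for all sufficiently small $s\ne0$.

**Part 3.** Let $U=\operatorname{span}\{\lambda^{\pi_u}:u\in\mathbb R^d\}$, and take $y\perp U$. Regard $\Phi y$ as a reward function. Its optimal action-value function is $\Phi u^*$ for some $u^*$, and $\pi_{su^*}$ converges to an optimal policy as $s\to\infty$. Every softmax policy has return zero for this reward, so by continuity $\max_\pi\langle\lambda^\pi,y\rangle=0$. The same argument applies to $-y$. It follows that every $\lambda^\pi$ lies in $U$.

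Let $d'=\dim U\le d$. The map $u\mapsto\lambda^{\pi_u}$ is real-analytic, since $\mu^{\pi_u}$ solves a nonsingular linear system with analytic coefficients. The Gram determinant of $\lambda^{\pi_{u_1}},\dots,\lambda^{\pi_{u_{d'}}}$ is therefore analytic in $(u_1,\dots,u_{d'})$. By the definition of $U$, it is not identically zero, so it vanishes only on a null set. Outside that set, the mean feature vectors of the behavior policies span $U$. ∎
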